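# A centroid projection method for convex constrained equations with a Minty solution: dimension-free ℓ_p rates and lower bounds

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C30, 65K05, 68Q25

**Keywords:** Nonlinear equations; Derivative-free method; Projection method; Minty condition; Evaluation complexity

**Abstract.** We give a derivative-free method for the equation $F(x)=0$ on a closed convex set $\Omega\subset\mathbb R^n$. Suppose that $F$ is $L$-Lipschitz in the Euclidean norm and that one solution $x^*$ satisfies the Minty inequality on $\mathbb R^n$. Then the best residual after $k$ iterations is at most
$$CL\|x^*-x_0\|_p\,k^{-1/p}e^{-k/(60n)}$$
for all $p\in[1,2]$ simultaneously, where $C$ is an absolute constant. For $p=1$ this is a dimension-free rate $1/k$ without monotonicity, whereas the known dimension-free rate is $1/\sqrt k$. The method needs neither $L$ nor a bound on $x^*$. On every compact, solid, permutation-invariant convex set, its number of evaluations is optimal up to an absolute factor and a start-up term, even among randomized methods. On all compact solid convex sets we determine the complexity within a logarithmic factor, and this factor cannot be removed from the deterministic upper bound. The bounds count evaluations of $F$, not arithmetic operations.

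## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. We consider the problem
$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$
A point $x^*\in\Omega$ is a *Minty solution* if
$$\langle F(y),y-x^*\rangle\ge0,\qquad\forall y\in\mathbb R^n. \tag{1.2}$$
Letting $y$ approach $x^*$ from every direction shows that such a point solves (1.1). If $F$ is monotone, every solution is a Minty solution. In applications such as compressive sensing, $n$ is very large while the $\ell_1$ norm of the solution is moderate.

Many derivative-free methods for (1.1) rest on the hyperplane projection step of Solodov and Svaiter [1]. Zheng, Yang and Liang [2] combined this step with a three-term conjugate gradient direction. Their main theorem gives $\liminf_k\|F(x_k)\|=0$ when $F$ is Lipschitz, the solution set is nonempty, and every solution satisfies (1.2). Ibrahim et al. [3] and Hamiss et al. [4] later proved convergence of related methods without Lipschitz continuity, for pseudomonotone and monotone mappings respectively.

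Two kinds of rates are known for Lipschitz problems with a Minty solution. Extragradient-type methods reach a residual $\varepsilon$ in $O(L^2\|x^*-x_0\|^2/\varepsilon^2)$ evaluations [5], and the order $\varepsilon^{-2}$ persists under weak Minty conditions [6,7]. For variational inequalities, Anagnostides et al. [8] inserted an extragradient step into the ellipsoid method and obtained a bound polynomial in $n$ and $\log(1/\varepsilon)$. Soleymani et al. [9] gave a resolvent version, including a cutting-plane variant with $O(n\log(1/\varepsilon))$ oracle calls. For large $n$, these results do not improve on $\varepsilon^{-2}$.

In convex problems, the effect of measuring the feasible set and the smoothness in different norms was raised by Guzmán [10]. For monotone, Euclidean Lipschitz variational inequalities on an $\ell_1$ ball of radius $R$, Loginov et al. [11] obtain a gap of order $LR^2/N^2$ after $N$ evaluations, up to logarithmic factors. Their work and [8] are the closest to ours.

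We show that an $\ell_1$ bound improves the exponent under (1.2) alone, with no logarithmic loss. We follow the direction and line search structure of [2] and replace its projection step. The results are as follows.

1. Under the assumptions of [2], the conclusion $\liminf_k\|F(x_k)\|=0$ is strengthened, for the new method, to
$$\min_{j\le k}\|F(x_j)\|\le CL\min_{1\le p\le2}\frac{\|x^*-x_0\|_p}{k^{1/p}}\;e^{-k/(60n)}. \tag{1.3}$$
One Minty solution suffices, and there is a version for any modulus of continuity (Theorem 3.1). The method of [2] does not satisfy (1.3), even for $n=2$ (Remark 3.1).
2. For Lipschitz mappings with a Minty solution, the same method is optimal on every compact, solid, permutation-invariant convex set, up to an absolute factor and a start-up term (Theorems 4.1 and 4.2). On an $\ell_p$ ball of radius $R\ge\varepsilon/L$ with $1\le p\le2$, the complexity has order $n\log(1+(LR/\varepsilon)^p/n)$, up to an additive constant.
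3. On every compact solid convex set, one explicit quantity determines this complexity within a logarithmic factor. The factor is necessary for deterministic methods (Theorems 4.3 and 4.4).

Several ingredients are borrowed. Cutting at a centroid goes back to Levin and Newman; see [12], where bisection on a box is also used for lower bounds. Feeding a cutting-plane method with the strict cut from a trial point is the idea of [8]. Centroids of log-concave posteriors appear in online learning in [13]. Comparison with a distribution placed at the unknown point is a standard device for exponential weights [14], also with sparsity priors [15].

Section 2 describes the method and Section 3 proves its rate. Section 4 constructs worst-case problems and proves the optimality results. Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $F_k=F(x_k)$ and $t_+=\max\{t,0\}$. The symbol $\log$ denotes the natural logarithm, and constants hidden in $O(\cdot)$ are absolute.

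## 2. Algorithm

The Euclidean projection $P_\Omega$ satisfies
$$\langle c-P_\Omega(c),\,y-P_\Omega(c)\rangle\le0,\qquad\forall c\in\mathbb R^n,\ y\in\Omega. \tag{2.1}$$
At an iterate $x_k\in\Omega$ with $F_k\ne0$, the search direction may be any vector with
$$\|d_k\|=1,\qquad-\langle F_k,d_k\rangle\ge\tfrac12\|F_k\|. \tag{2.2}$$
One may normalize the three-term direction of [2] and use it whenever it satisfies (2.2). The choice $-F_k/\|F_k\|$ is always allowed. A step-size $\alpha>0$ is *accepted* at $x_k$ if
$$-\langle F(x_k+\alpha d_k),d_k\rangle>\tfrac14\|F(x_k+\alpha d_k)\|, \tag{2.3}$$
and is *rejected* otherwise.

The next iterate is computed from a weight function. Let $q$ be positive, integrable and log-concave on $\mathbb R^n$. We call $c$ a *center* of $q$ if every closed halfspace containing $c$ carries at least one third of $\int q$. By Grünbaum's inequality for log-concave functions [16, Lemma 5.12], every halfspace containing the centroid $\int yq(y)\,dy/\int q$ carries at least the fraction $1/e$. Hence the centroid is a center, and the smaller constant $1/3$ leaves room for approximation.

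For scales $\tau_1,\dots,\tau_n>0$, the initial weight is the probability density
$$q_\tau(y)=\prod_{i=1}^n\frac1{\pi\tau_i\cosh\big((y-x_0)_i/\tau_i\big)}. \tag{2.4}$$
It is log-concave. Each factor behaves like a Gaussian near its mode and has exponential tails. These two features produce the $\ell_2$ and $\ell_1$ bounds respectively.

**Algorithm 2.1**

**Step 1.** Given $x_0\in\Omega$ and $\beta>0$, stop if $F_0=0$. Choose $d_0$ satisfying (2.2). If $\beta$ is accepted at $x_0$, double it until a rejection occurs; otherwise halve it until an acceptance occurs. This yields $\alpha_0$ such that $\alpha_0$ is accepted and $2\alpha_0$ is rejected. Set $k:=1$ and $N:=2$.

**Step 2.** Start a new cycle: set $q:=q_\tau$, with all scales equal to
$$\tau=\frac{\alpha_{k-1}}{256}\,e^{N/(15n)}.$$

**Step 3.** Let $c_k$ be a center of $q$ and set $x_k=P_\Omega(c_k)$. Stop if $F_k=0$. Choose $d_k$ satisfying (2.2).

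**Step 4.** Let $\alpha_k$ be the largest accepted step-size in $\{2^{-i}\alpha_{k-1}:i=0,1,\dots\}$, and set $z_k=x_k+\alpha_kd_k$.

**Step 5.** Let $\eta_k=(c_k-x_k)/\|c_k-x_k\|$, with $\eta_k=0$ if $c_k=x_k$. Define
$$A_k(y)=\frac4{\alpha_k}\left(\Big\langle\frac{F(z_k)}{\|F(z_k)\|},\,y-z_k\Big\rangle+\langle\eta_k,\,y-x_k\rangle\right),$$
and replace $q(y)$ by $q(y)\exp(-A_k(y)_+)$.

**Step 6.** Set $k:=k+1$. If $k=2N-1$, set $N:=2N$ and go to Step 2. Otherwise go to Step 3.

The cycle with parameter $N$ consists of the $N$ iterations $k=N-1,\dots,2N-2$. Step 5 keeps $q$ positive, integrable and log-concave, and (2.3) ensures $F(z_k)\neq0$.

The next two lemmas describe the outcomes of the line search. Put
$$\omega(t)=\sup\{\|F(x)-F(y)\|:\ x\in\Omega,\ \|x-y\|\le t\}.$$

**Lemma 2.1.** *If $\alpha$ is rejected at $x_k$, then $\|F_k\|\le5\omega(\alpha)$.*

**Proof.** Let $z=x_k+\alpha d_k$. By (2.2) and the failure of (2.3),
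$$\tfrac12\|F_k\|-\omega(\alpha)\le-\langle F(z),d_k\rangle\le\tfrac14\|F(z)\|\le\tfrac14\big(\|F_k\|+\omega(\alpha)\big).$$
Rearranging gives the claim. ∎

**Lemma 2.2.** *Let $x^*$ be a Minty solution. Every step-size accepted at $x_k$ is smaller than $4\|x_k-x^*\|$. The affine function in Step 5 satisfies*
$$A_k(x^*)\le0,\qquad A_k(c_k)\ge1,\qquad\|\nabla A_k\|\le8/\alpha_k. \tag{2.5}$$

**Proof.** Let $\alpha$ be accepted, $z=x_k+\alpha d_k$ and $g=F(z)/\|F(z)\|$. By (1.2) and (2.3),
$$\langle g,x_k-x^*\rangle\ge\langle g,x_k-z\rangle>\alpha/4,$$
which proves the first claim. Now take $\alpha=\alpha_k$. Both terms of $A_k(x^*)$ are nonpositive, by (1.2) and (2.1). Moreover,
$$\tfrac{\alpha_k}4A_k(c_k)=\langle g,x_k-z_k\rangle+\langle g,c_k-x_k\rangle+\|c_k-x_k\|>\tfrac{\alpha_k}4.$$
The gradient bound follows from $\|g+\eta_k\|\le2$. ∎

## 3. Convergence analysis

We suppose that the algorithm does not stop, since otherwise it has found a solution. We use two assumptions.

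**Assumption 3.1.** There is a point $x^*\in\Omega$ satisfying (1.2).

**Assumption 3.2.** $\omega(t)\to0$ as $t\to0$.

Both follow from the assumptions of [2]. Assumption 3.2 also holds for every uniformly continuous $F$, and for every continuous $F$ when $\Omega$ is bounded. By Lemmas 2.1 and 2.2, the searches in Steps 1 and 4 are then finite.

The rate is expressed through the norms
$$\theta_N(w)=\min_{u+v=w}\left\{\frac{\|u\|}{\sqrt N}+\frac{\|v\|_1}N\right\},\qquad N\ge1.$$
Directly from the definition,
$$\theta_1(w)=\|w\|,\qquad\frac NM\,\theta_N(w)\le\theta_M(w)\le\sqrt{\frac NM}\,\theta_N(w)\quad(N\le M). \tag{3.1}$$
We also have
$$\theta_N(w)\le2\|w\|_pN^{-1/p},\qquad1\le p\le2. \tag{3.2}$$
To see this for $w\neq0$, put $t=\|w\|_pN^{-1/p}$. Let $u$ keep the entries of $w$ of modulus at most $t$, and let $v=w-u$. Then $\|u\|^2\le t^{2-p}\|w\|_p^p=Nt^2$ and $\|v\|_1\le t^{1-p}\|w\|_p^p=Nt$.

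The following lemma bounds the number of long steps in one cycle. It allows unequal scales, which are needed in Section 4.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds. Starting from $q=q_\tau$, perform $N\ge1$ iterations of Steps 3 and 5, with accepted step-sizes $\alpha_k\ge128s$, where $0<s\le\min_i\tau_i$. Then, for every decomposition $x^*-x_0=u+v$,*
$$\frac{3N}{20}<\sum_{i=1}^n\left(\log\frac{\tau_i}s+\frac{u_i^2}{2\tau_i^2}+\frac{|v_i|}{\tau_i}\right). \tag{3.3}$$

**Proof.** Let $Z=\int q_\tau(y)\exp\big(-\sum_kA_k(y)_+\big)dy$ be the final mass, where $k$ runs over the $N$ iterations. We estimate $Z$ from both sides.

The halfspace $\{y:A_k(y)\ge A_k(c_k)\}$ carries at least one third of the current mass. By (2.5), Step 5 multiplies the weight there by at most $e^{-1}$. Each iteration therefore multiplies the mass by at most $1-(1-e^{-1})/3<e^{-1/5}$, so
$$-\log Z>N/5. \tag{3.4}$$

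For the other side, let $\xi$ have independent coordinates with density $1/(\pi\cosh t)$. This distribution is symmetric and has variance $\pi^2/4$. Put $Y=x^*+s\xi$, and let $Q$ be the density of $Y$. Writing $Z$ as an expectation over $Y$ and applying Jensen's inequality gives
$$-\log Z\le\sum_k\mathbb E\,A_k(Y)_++\mathbb E\log\frac{Q(Y)}{q_\tau(Y)}. \tag{3.5}$$
By (2.5), symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E\,A_k(Y)_+\le\frac s2\,\mathbb E|\langle\nabla A_k,\xi\rangle|\le\frac s2\cdot\frac8{\alpha_k}\cdot\frac\pi2\le\frac{2\pi}{128}<\frac1{20}. \tag{3.6}$$

Let $\varphi(t)=\log\cosh t$. The last term of (3.5) equals
$$\sum_{i=1}^n\left(\log\frac{\tau_i}s+\mathbb E\,\varphi\Big(\frac{u_i+v_i+s\xi_i}{\tau_i}\Big)-\mathbb E\,\varphi(\xi_i)\right).$$
Since $|\varphi'|\le1$ and $\varphi''\le1$,
$$\varphi\Big(\frac{u_i+v_i+s\xi_i}{\tau_i}\Big)\le\varphi\Big(\frac{s\xi_i}{\tau_i}\Big)+\varphi'\Big(\frac{s\xi_i}{\tau_i}\Big)\frac{u_i}{\tau_i}+\frac{u_i^2}{2\tau_i^2}+\frac{|v_i|}{\tau_i}.$$
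The first term on the right is at most $\varphi(\xi_i)$, because $s\le\tau_i$. The second has mean zero, because $\varphi'$ is odd. Thus the last term of (3.5) is at most the right side of (3.3). Combining this with (3.4)–(3.6) proves the lemma. ∎

The perturbation $s\xi$ has length of order $s\sqrt n$, but (3.6) involves only its one-dimensional projections. This is why no factor depending on $n$ is lost.

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, and write $\theta_N=\theta_N(x^*-x_0)$. For $N=1,2,4,\dots$,*
$$\alpha_{2N-2}\le5120\,\theta_N\,e^{-N/(15n)}. \tag{3.7}$$

**Proof.** For $N=1$, Lemma 2.2 gives $\alpha_0<4\theta_1$, which suffices. Let $N\ge2$, and let $a=\alpha_{N-2}$ be the step-size with which the cycle starts. By induction and (3.1),
$$a\le2\cdot5120\,\theta_N\,e^{-N/(30n)}. \tag{3.8}$$
The step-sizes do not increase, so we may assume that $a$ exceeds the right side of (3.7). The scale in Step 2 then satisfies $\tau>20\theta_N$.

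Choose $u,v$ attaining $\theta_N$. Both $\|u\|/(\tau\sqrt N)$ and $\|v\|_1/(\tau N)$ are below $1$, so
$$\frac{\|u\|^2}{2\tau^2}+\frac{\|v\|_1}\tau\le N\left(\frac{\|u\|}{\tau\sqrt N}+\frac{\|v\|_1}{\tau N}\right)=\frac{N\theta_N}\tau\le\frac N{20}.$$
For $s=\tau e^{-N/(10n)}$, the right side of (3.3) is therefore at most $N/10+N/20$. By Lemma 3.1, some step-size of the cycle is smaller than $128s$. Hence
$$\alpha_{2N-2}<128s=\frac a2\,e^{-N/(30n)},$$
and (3.8) gives (3.7). ∎

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\{x_k\}$ be generated by Algorithm 2.1. With $C_0=40960$, for all $k\ge1$,*
$$\min_{0\le j\le k}\|F_j\|\le5\,\omega\Big(C_0\,\theta_k(x^*-x_0)\,e^{-k/(60n)}\Big). \tag{3.9}$$
*In particular, $\liminf_k\|F_k\|=0$. If $F$ is $L$-Lipschitz, then the following also hold.*

*(i) For every $p\in[1,2]$ and $k\ge1$,*
$$\min_{0\le j\le k}\|F_j\|\le10\,C_0\,\frac{L\|x^*-x_0\|_p}{k^{1/p}}\,e^{-k/(60n)}.$$

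*(ii) Let $D=\|x^*-x_0\|$. If $k\ge1$ is the first index with $\|F_k\|\le\varepsilon$, the number of evaluations up to and including $F_k$ is at most*
$$2k+2+\log_2\frac{40LD}\varepsilon+\Big|\log_2\frac\beta{4D}\Big|. \tag{3.10}$$

**Proof.** Let $N$ be the largest power of two with $2N-2\le k$. Then $k/4<N\le k$. Lemma 3.2 and (3.1) give
$$\alpha_k\le\alpha_{2N-2}\le4\cdot5120\,\theta_k(x^*-x_0)\,e^{-k/(60n)}.$$
The step-size $2\alpha_k$ was rejected at some $x_j$ with $j\le k$, either in Step 1 or at the most recent halving. Lemma 2.1 yields (3.9). Its right side tends to zero and no $F_j$ vanishes, so $\liminf_k\|F_k\|=0$. Part (i) follows from $\omega(t)\le Lt$ and (3.2).

For (ii), Step 1 uses at most $3+|\log_2(\beta/\alpha_0)|$ evaluations. Iterations $1,\dots,k-1$ use $2(k-1)+\log_2(\alpha_0/\alpha_{k-1})$ evaluations, and $F_k$ needs one more. Since $\alpha_0<4D$, the total is at most
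$$2k+2+\Big|\log_2\frac\beta{4D}\Big|+\log_2\frac{4D}{\alpha_{k-1}}.$$
Finally, $2\alpha_{k-1}$ was rejected at a point whose residual exceeds $\varepsilon$. Lemma 2.1 gives $\alpha_{k-1}>\varepsilon/(10L)$, and (3.10) follows. ∎

For example, if $x^*-x_0$ has $r$ nonzero entries, then $O(1+\sqrt r\,LD/\varepsilon)$ iterations suffice in every dimension. Neither $r$ nor the support has to be known. Like the theorem of [2], Theorem 3.1 concerns residuals, and we do not claim that the whole sequence $\{x_k\}$ converges. The constants have not been optimized.

**Remark 3.1.** The method of [2] has to be changed to obtain this rate. Take $\Omega=\mathbb R^2$, $x_0=(1,0)$ and $F(y)=\mu(-y_2,y_1)$ with $0<\mu\le1$, so that $x^*=0$. In the notation of [2],
$$\|y_{j-1}\|\le\beta\|d_{j-1}\|,\qquad w_{j-1}^Td_{j-1}\ge\|d_{j-1}\|^2,\qquad\|w_{j-1}\|\le(1+2\beta)\|d_{j-1}\|.$$
The direction formula there gives $\|d_j\|\le\Gamma\|F_j\|$, with $\Gamma$ depending only on $\beta,\sigma_1,\sigma_2$. Every separating hyperplane passes through $0$, so
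$$\|x_{j+1}\|^2=\|x_j\|^2-\|x_{j+1}-x_j\|^2\ge(1-\beta^2\Gamma^2\mu^2)\|x_j\|^2.$$
For large $k$, take $\mu=1/(\beta\Gamma\sqrt{2k})$. Then $\min_{j\le k}\|F_j\|\ge1/(2\beta\Gamma\sqrt k)$, although $F$ is 1-Lipschitz and $\|x^*-x_0\|_1=1$.

## 4. Worst-case problems and optimality

In this section we compare Algorithm 2.1 with all methods that learn about $F$ through its values. A method knows $\Omega$, $L$ and $\varepsilon$, evaluates $F$ at adaptively chosen points of $\mathbb R^n$, and returns a point $\hat x$. It *succeeds with $N$ evaluations* if, for every $L$-Lipschitz $F$ satisfying Assumption 3.1, it uses at most $N$ evaluations and attains $\|F(\hat x)\|\le\varepsilon$ with probability at least $1/2$.

The lower bounds do not require $\hat x\in\Omega$, while the upper bounds return feasible points. Each hard mapping below has a unique zero, so it satisfies all the assumptions of [2].

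We call $\Omega$ *solid* if $w\in\Omega$ and $0\le y_i\le|w_i|$ for all $i$ imply $y\in\Omega$. Examples are weighted $\ell_p$ balls, their nonnegative parts, and polytopes $\{y\ge0:By\le b\}$ with $B,b\ge0$. For compact $\Omega$, define
$$\Lambda(\Omega,\delta)=\max_{y\in\Omega}\sum_{i=1}^n\log\Big(1+\frac{y_i^2}{\delta^2}\Big).$$
From now on, $\delta=\varepsilon/L$ and $\Lambda=\Lambda(\Omega,\delta)$. Bernoulli's inequality gives
$$\Lambda(\Omega,\delta/\kappa)\le\kappa^2\Lambda(\Omega,\delta),\qquad\kappa\ge1. \tag{4.1}$$

The hard problems are built from one mapping. For $y\in\mathbb R^n$, let $t_i$ be the projection of $y_i$ onto $[-\pi/2,\pi/2]$, and set
$$\Theta_i(y)=\sin t_i\prod_{j<i}\cos t_j,\qquad i=1,\dots,n.$$
Coordinate $i$ is *saturated* if $|y_i|\ge\pi/2$.

**Lemma 4.1.** *The mapping $\Theta$ is 1-Lipschitz, satisfies $\langle\Theta(y),y\rangle\ge0$, and vanishes only at $0$. If coordinate $i$ is saturated, then $\|\Theta(y)\|=1$, and $\Theta(y)$ is determined by $y_1,\dots,y_{i-1}$ and the sign of $y_i$.*

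**Proof.** Appending the component $\prod_{j\le n}\cos t_j$ gives the spherical coordinate parametrization of the unit sphere in $\mathbb R^{n+1}$. Its partial derivatives are mutually orthogonal and have lengths $\prod_{j<i}\cos t_j\le1$. Since $y\mapsto t$ is nonexpansive, $\Theta$ is 1-Lipschitz.

Each product $\Theta_i(y)y_i$ is nonnegative, and it is positive at the first nonzero coordinate of $y$. If coordinate $i$ is saturated, then $\cos t_i=0$. All later components, including the appended one, then vanish. ∎

**Problem 4.1.** Let $\Omega$ be compact, convex and solid, and rescale the variable so that $\delta=1$. Choose $b\in\Omega$, $b\ge0$, attaining $\Lambda$.

Make each index with $b_i\ge20$ a group by itself. Collect the other indices greedily into groups with $400\le\sum b_i^2<800$, leaving a remainder with $\sum b_i^2<400$. Let there be $m$ groups in all. Write the restriction of $b$ to group $j$ as $l_jg_j$, where $\|g_j\|=1$ and $l_j\ge20$. Let $G$ be an orthogonal matrix whose first rows are $g_1,\dots,g_m$. Put $h_j=\lfloor l_j/(2\pi)\rfloor+1\ge4$, and consider
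$$F(z)=2L\,G^T\Theta\big(G(z-x^*)/2\big),\qquad x^*=2\pi\sum_{j=1}^m\gamma_jg_j,\quad\gamma_j\in\{0,\dots,h_j-1\}.$$
Since $0\le x^*\le b$, we have $x^*\in\Omega$. By Lemma 4.1, $F$ is $L$-Lipschitz, satisfies (1.2), and vanishes only at $x^*$.

**Theorem 4.1.** *Let $\Omega$ be compact, convex and solid. If a possibly randomized method succeeds with $N$ evaluations, then*
$$N\ge\frac\Lambda{1600}-1.$$

**Proof.** We use Problem 4.1 and first consider a deterministic method, which we may assume makes exactly $N$ queries. Give a query $z$ the label $j$ if $j\le m$ is the first saturated coordinate of $G(z-x^*)/2$, and record the sign of that coordinate. If there is no such $j$, give it the label $m+1$ and the sign $+$.

For $i<j$, the number $2\pi\gamma_i$ is the unique multiple of $2\pi$ at distance less than $\pi$ from $\langle g_i,z\rangle$. Thus the query, its label and its sign determine $\gamma_1,\dots,\gamma_{j-1}$ and $F(z)$.

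Let $J_t$ be the largest of the first $t$ labels, with $J_0=1$. The numbers $J_t$ and the signs determine the whole run. Indeed, the earlier data determine the $t$-th query and all $\gamma_i$ with $i<J_{t-1}$. These show whether the new label is below $J_{t-1}$, and determine it in that case. Otherwise the new label is $J_t$. Since $J_t$ is nondecreasing, there are at most
$$2^N\binom{N+m}m\le4^N2^m$$
possible outputs.

An output with a saturated coordinate has residual $2L>\varepsilon$, so each output is correct for at most one $\gamma$. For uniformly random $\gamma$, the probability of a correct output is therefore at most
$$\frac{4^N2^m}{\prod_jh_j}\le4^N\Big(\prod_jh_j\Big)^{-1/2}.$$
Conditioning on the random choices of the method extends this bound to randomized methods. Success requires $\sum_j\log_2h_j\le4N+2$.

A one-element group with $b_i\geq 20$ contributes at most $\log(1+4\pi^2h_j^2)\le5\log h_j$ to $\Lambda$. Any other group contributes less than $800\le400\log_2h_j$, and the remainder contributes less than $400$. Hence
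$$\Lambda\le400+400\sum_j\log_2h_j\le1600N+1200.\qquad∎$$

To compare this bound with Theorem 3.1, we relate $\Lambda$ to the norms $\theta_M$.

**Lemma 4.2.** *Let $\Omega$ be compact, convex, solid and invariant under permutations of the coordinates. For every $w\in\Omega$ and every integer $M\ge\max\{1,\Lambda\}$,*
$$\theta_M(w)<4\delta\,e^{M/(2n)}.$$

**Proof.** We may assume $w\ge0$ and $\theta:=\theta_M(w)>0$. Put $j=\min\{M,n\}$. We first show that
$$\Lambda\ge j\log\Big(1+\frac{\theta^2}{4\delta^2}\Big). \tag{4.2}$$
Let $v$ keep the $j$ largest entries of $w$, let $t$ be their mean, and let $u=w-v$. Then $u,v\in\Omega$ and $\theta\le t+\|u\|/\sqrt M$.

If $t\ge\theta/2$, average $v$ over the permutations of these $j$ coordinates. This gives a point of $\Omega$ with $j$ entries equal to $t$, and (4.2) follows.

If $t<\theta/2$, then $\|u\|^2\ge j\theta^2/4$ and every entry of $u$ is below $\theta/2$. Concavity of the logarithm gives
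$$\log\Big(1+\frac{u_i^2}{\delta^2}\Big)\ge\frac{4u_i^2}{\theta^2}\log\Big(1+\frac{\theta^2}{4\delta^2}\Big).$$
Summing over $i$ proves (4.2) in this case too.

If $\theta\ge4\delta e^{M/(2n)}$, then (4.2) gives $\Lambda>j(1+M/n)\ge M$, a contradiction. ∎

**Theorem 4.2.** *Let $\Omega\ne\{0\}$ be as in Lemma 4.2, and let $R_2=\max_{y\in\Omega}\|y\|$.*

*(i) For every $L$-Lipschitz $F$ satisfying Assumption 3.1, Algorithm 2.1 with $x_0=0$ finds a point of $\Omega$ with residual at most $\varepsilon$ within*
$$O\big(1+\Lambda+|\log(\beta/R_2)|\big)$$
*evaluations.*

*(ii) For $N\ge1$, no method, deterministic or randomized, succeeds with $N$ evaluations at the accuracy*
$$\varepsilon=\frac L{12800}\,\max_{w\in\Omega}\theta_N(w)\,e^{-1600N/n}.$$

**Proof.** (i) Let $M=\max\{1,\lceil\Lambda\rceil\}$ and $k=(20C_0)^2M$. By (3.1) and Lemma 4.2,
$$\theta_k(x^*)\le\frac{\delta}{5C_0}\,e^{M/(2n)}.$$
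Since $k\ge30M$, (3.9) gives $\min_{j\le k}\|F_j\|\le\varepsilon$.

We may assume $\|F_0\|>\varepsilon$, so that $\delta<D\le R_2$. Also $\log(1+R_2^2/\delta^2)\le\Lambda$. The logarithmic terms in (3.10) are therefore $O(1+\Lambda+|\log(\beta/R_2)|)$.

(ii) Let $M=3200N$, and let $w$ attain the maximum. By (3.1),
$$\theta_M(w)\ge\theta_N(w)/3200=4\delta e^{M/(2n)}.$$
Lemma 4.2 forces $\Lambda>3200N$. By Theorem 4.1, success requires more than $2N-1\ge N$ evaluations. ∎

Thus both factors in (3.9) are sharp for Lipschitz mappings on these sets, up to the values of the absolute constants.

For an $\ell_p$ ball of radius $R\ge\delta$ with $1\le p\le2$, or for its nonnegative part, put $T=(R/\delta)^p$. Then
$$\frac{\log2}2\,n\log\Big(1+\frac Tn\Big)\le\Lambda\le2n\log\Big(1+\frac Tn\Big).$$
The upper bound follows from $\log(1+t^2)\le2\log(1+|t|^p)$ and Jensen's inequality. For the lower bound, take a point of $\ell_p$ norm $R$ with $j=\min\{n,\lfloor T\rfloor\}$ equal positive entries. It gives $\Lambda\ge j\log(1+T/j)$, and either $j=n$ or $j\ge T/2$. This proves the formula stated in the introduction. In particular, the complexity has order $(LR/\varepsilon)^p$, up to an additive constant, when $n\ge T$.

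Without permutation invariance, we adapt the scales in (2.4) to $\Omega$.

**Theorem 4.3.** *For every compact, convex and solid $\Omega$, there is a deterministic method, using $L$ and $\varepsilon$, that succeeds with $O\big((1+\Lambda)\log(2+\Lambda)\big)$ evaluations.*

**Proof.** Rescale the variable so that $\delta=640$. Put $H=\Lambda(\Omega,1)$, so that $H\le640^2\Lambda$ by (4.1). For $y\in\Omega$, let $\tilde y\in\Omega$ have the entries $(|y_i|-1)_+$. Let $a$ maximize $\sum_i\log(1+a_i)$ over the compact set $\operatorname{conv}\{\tilde y:y\in\Omega\}\subset\Omega$, and call the maximum $H'$. The first-order optimality condition gives
$$\sum_i\frac{\tilde y_i}{1+a_i}\le\sum_i\frac{a_i}{1+a_i}\le H',\qquad\forall y\in\Omega. \tag{4.3}$$

Run a single cycle with $x_0=0$, scales $\tau_i=1+a_i$, exact centroids, directions $-F_k/\|F_k\|$, and the fixed step-size $128$. Stop at the first zero or the first rejection. By Lemma 2.1, the residual is then at most $640L=\varepsilon$.

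Suppose that $N$ steps are accepted. Apply Lemma 3.1 with $s=1$, where $u$ is the projection of $x^*$ onto $[-1,1]^n$ and $v=x^*-u$. Using (4.3) and $\frac12\min\{t^2,1\}\le\log(1+t^2)$, we obtain
$$3N/20<H+2H'. \tag{4.4}$$

It remains to bound $H'$. Put $P=\lfloor H/\log2\rfloor+1$. By the definition of $H$,
$$\text{every point of }\Omega\text{ has fewer than }P\text{ entries of modulus at least }1. \tag{4.5}$$
Call an index $i$ *long* if $Pe_i\in\Omega$, where $e_i$ is the $i$-th coordinate vector. There are fewer than $P$ long indices, since the average of $P$ such vectors would violate (4.5). The indices with $a_i\ge1$ contribute at most $H$ to $H'$. The long indices with $a_i<1$ contribute at most $P$. Let $I$ be the set of remaining indices.

Write $a=\mathbb EX$, where $X$ takes finitely many values of the form $\tilde y$. By (4.5), $X$ has fewer than $P$ nonzero entries. By solidity, $X_i<P$ for $i\in I$.

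Fix an integer $t\ge1$ and put $p_i=\Pr(X_i\ge t)$. For $i\in I$ we have $tp_i\le a_i<1$. The average of $t$ independent copies of $X$ lies in $\Omega$, and its $i$-th entry is at least $1$ with probability at least $1-(1-p_i)^t\ge tp_i/2$. Thus (4.5) gives $\sum_{i\in I}p_i\le2P/t$. Consequently,
$$\sum_{i\in I}\log(1+a_i)\le\sum_{i\in I}\mathbb EX_i\le\sum_{i\in I}\Big(\Pr(X_i>0)+\sum_{t=1}^P\Pr(X_i\ge t)\Big)\le3P+2P\log P.$$
Hence $H'\le H+4P+2P\log P$. Each iteration uses two evaluations, so (4.4) proves the theorem. ∎

The last problem shows that the logarithm in Theorem 4.3 is necessary.

**Problem 4.2.** Fix an integer $J\ge1$ and build a rooted tree level by level. For $j=J,J-1,\dots,1$, in this order, add $2^{J-j}$ levels of *type* $j$. Adding such a level gives $2^j$ children to each vertex of the preceding level. A vertex $\nu$ of type $j$ has weight $W_\nu=4\cdot2^j$.

Index the coordinates by the vertices other than the root. The *path vector* of a leaf has the entry $W_\nu$ at each vertex $\nu$ on the path to that leaf, and $0$ elsewhere. Let $\Omega_J$ consist of all $y$ with $0\le y\le w$ for some convex combination $w$ of path vectors. This is a solid polytope. Take $L=2$ and $\varepsilon=1/2$.

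**Theorem 4.4.** *For Problem 4.2, $2^J-1\le\Lambda\le576\cdot2^J$, and every deterministic method needs at least $J2^{J-1}$ evaluations. Hence the order $\Lambda\log\Lambda$ in Theorem 4.3 is attained for arbitrarily large $\Lambda$.*

**Proof.** A path vector has $2^J-1$ entries of size at least $8$, which gives the lower bound on $\Lambda$.

For the upper bound, it suffices to consider a convex combination $w$ of path vectors. Then $w_\nu=W_\nu f_\nu$, where $f_\nu$ is the probability that the corresponding random path visits $\nu$. With $\psi(t)=\log(1+t^2)/t\le\min\{t,2/\sqrt t\}$,
$$\sum_\nu\log(1+w_\nu^2)=\mathbb E\sum_{\nu\in\text{path}}W_\nu\,\psi(w_\nu).$$
On a given path, the vertices of type $j$ have total weight $2^{J+2}$. Let $t_j$ be the value $w_\nu$ that maximizes $\psi$ among them. Along the path, $f_\nu$ does not increase, and the weight halves when the type drops. Hence $t_{j-1}\le t_j/2$. Summing separately over $t_j\le1$ and $t_j>1$ gives
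$$\sum_j\psi(t_j)\le2+\frac2{1-2^{-1/2}}<9.$$
Thus $\Lambda(\Omega_J,1)\le36\cdot2^J$. Since $\delta=1/4$, (4.1) gives $\Lambda\le576\cdot2^J$.

Now take a deterministic method with fewer than $J2^{J-1}$ evaluations, and treat its output as one more query. We construct a mapping
$$F(z)=G^T\Theta\big(G(z-x^*)\big)$$
by listing the rows $g$ of $G$ during the run, each with a prescribed value of $\langle g,x^*\rangle$. A listed row is saturated at $z$ if $|\langle g,z-x^*\rangle|\ge\pi/2$.

We keep a current vertex, initially the root. Whenever a vertex with $m>0$ children becomes current, we append the row $m^{-1/2}\sum_\nu e_\nu$, summed over its children, with the value $4\sqrt m$.

Let $z$ be a query. If a listed row is saturated at $z$, then Lemma 4.1 shows that $F(z)$ is already determined. Otherwise, the $m$ children of the current vertex satisfy
$$\sum_\nu z_\nu>4m-\tfrac\pi2\sqrt m>2m,$$
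so some child has $z_\nu>2$. We *eliminate* this child by appending the row $e_\nu$ with the value $0$. It was not eliminated earlier, since no listed row was saturated. The new row is saturated, so $F(z)$ is now determined. Once $m/2$ children have been eliminated, a surviving child becomes current.

Each query causes at most one elimination, and reaching a leaf takes $\sum_j2^{J-j}2^{j-1}=J2^{J-1}$ eliminations. The procedure therefore handles all queries and the output.

At the end, let $x^*$ be the vector of a path through the current vertex that avoids all eliminated vertices. It lies in $\Omega_J$ and has all the prescribed values. Complete $G$ by an orthonormal basis of the orthogonal complement of the listed rows.

Listed rows from different levels have disjoint supports. If $r\le m/2$ children were eliminated in a level, the Gram matrix of its rows has eigenvalues among $1$ and $1\pm\sqrt{r/m}$. Hence $G$ is square and all eigenvalues of $GG^T$ lie in $(1/4,2)$. By Lemma 4.1, $F$ is 2-Lipschitz, satisfies (1.2), vanishes only at $x^*$, and agrees with all the answers given. Some row is saturated at the output $\hat x$, so $\|F(\hat x)\|>1/2$. ∎

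## 5. Conclusion

Replacing the hyperplane projection by the projected center of a log-concave weight turns the qualitative conclusion of [2] into an explicit rate under weaker assumptions. For Lipschitz mappings with a Minty solution, the best residual is $O(L\|x^*-x_0\|_1/k)$ in every dimension. The same run also attains the known $\ell_2$ rate and a geometric rate in fixed dimension. The number of evaluations is optimal on every compact, solid, permutation-invariant convex set, up to an absolute factor and a start-up term. With adapted scales it is optimal within a logarithmic factor on every compact solid convex set.

The method stores the cuts of a cycle and computes a center in each iteration, so it does not have the low storage of a conjugate gradient method. We make no claim about running time and report no numerical experiments. Whether the $\ell_1$ rate can be attained with a bounded number of stored vectors is left open.
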